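# Which Rivals Must Be Checked? Minimal Comparator Sets for the Zero-Regret Radius in Convex Integer Capacity Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who has sized $m$ posts on historical data wants to know how far the law of demand and travel can drift before another plan becomes better. Sanabria (2026) expresses this zero-regret radius as a minimum of linear programs, one per feasible design. We determine exactly which comparators are needed. We assume integer capacities, separable convex capacity costs, and transportation recourse in which the capacity consumptions of the posts serving a region are proportional to integers at most $A$. Warehouse fulfillment has $A=1$. The radius is then determined by a finite set of capacity moves that depends only on the service network and on $A$. The same set works for every state space, ambiguity set and fleet size, and none of its moves can be omitted. For finite-support Wasserstein balls and linear capacity costs, it gives the exact radius in time $2^{O(m^2\log m+m^3\log A)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis this exponent is optimal up to a constant for every fixed $A$, even for constant-factor approximation. Under the same hypothesis, one opening charge or unrestricted $A$ rules out fixed-parameter algorithms. When capacities are bounded, comparator pools of size polylogarithmic in the bound, for fixed $m$ and $A$, give worst-case regret to any prescribed relative accuracy at all radii.

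## 1 Introduction

A capacity plan is usually defended by comparing it with its rivals. A manager who has sized eight depots from last year's records will ask whether one more vehicle, one fewer, or a transfer between two depots would pay under slightly different conditions. If none would, it is tempting to conclude that no other plan would do better. That conclusion can be false with only three depots. This paper identifies the list of changes that makes it true.

Sanabria (2026) gives the question an exact form. Let $y$ be the sample-average (SAA) design in a finite design set $\mathcal Y$, and surround the empirical law by a finite-support Wasserstein ball. The *sharp SAA threshold* theorem of that paper says that $y$ has zero worst-case regret precisely up to the radius

$$\rho^\sharp=\min_{z\in\mathcal Y}\rho^\sharp_z, \tag{1}$$

where the crossing radius $\rho^\sharp_z$ of the comparator $z$ is the value of a linear program. Eight posts with up to 100 vehicles each give more than $10^{16}$ programs. Keeping an arbitrary subset of them can only overestimate $\rho^\sharp$, which is the unsafe direction for a certificate.

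Our starting point is an inequality for the cost difference $\Delta_{y,z}(\xi)=C(y,\xi)-C(z,\xi)$ in a state $\xi$. If two capacity moves $u$ and $v$ never push a pool of posts in opposite directions, then

$$\Delta_{y,y+u+v}(\xi)\le\Delta_{y,y+u}(\xi)+\Delta_{y,y+v}(\xi). \tag{2}$$

The inequality holds state by state, and hence under every law. A move that splits in this way cannot become profitable before one of its parts does. We show that the moves that do not split are exactly the ones needed in (1), count them, and prove that in the worst case no algorithm does essentially better than trying them all.

Section 2 sets up the model. Section 3 identifies the comparators, Section 4 settles the computational cost, and Section 5 gives an example. Proofs are in Appendix A.

### 1.1 Contributions

The first three items assume the integer designs, convex capacity costs and consumption resolution $A$ of Section 2. Running times refer to finite support and linear capacity costs. Lower bounds on running time assume the Exponential Time Hypothesis (ETH).

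- **The minimal form of the threshold.** The minimum in (1) can be restricted to a finite set of *primitive moves* that does not depend on the data. This is the unique minimal such set, and it remains valid for infinite design sets and continuous state spaces (Theorem 2). A corridor needs $2^{m+1}-2$ moves, and nested districts need at most $m(m+1)$ (Corollary 3).
- **The cost of the threshold.** The best possible dependence of the running time on the number of posts is $2^{\Theta(m^2\log m)}$ for $A=1$, and $2^{\Theta(m^3)}$ for each fixed $A\ge2$ (Theorem 5).
- **Regret bounds with a guaranteed ratio.** For bounded design sets, explicit comparator pools give worst-case regret within a factor $4m$, or within any factor above one, at every radius (Theorem 4).
- **The role of the assumptions.** An opening charge, unrestricted $A$, or asking for exact regret above the threshold each rules out a fixed-parameter algorithm (Proposition 6). For a fixed number of posts, all three cases are still solvable in polynomial time, as is the regret-robust design problem (Proposition 7).

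### 1.2 Related literature

*Regret under Wasserstein ambiguity.* The model, the radius and the crossing programs come from Sanabria (2026), the closest earlier work. That paper proves (1) for arbitrary finite design sets, writes worst-case regret as a mixed-integer program, and brackets it by bounds with no ratio guarantee. One arXiv version also shows that the two neighbors of $y$ suffice on a one-dimensional fleet ladder. Theorem 2 answers the corresponding question for networks. Fiechtner and Blanchet (2025) prove that evaluating Wasserstein regret is NP-hard for max-affine losses, solve the univariate newsvendor case in polynomial time, and give a relaxation with an additive error bound. An exact Wasserstein stability radius for a different problem, the selection of a review list, appears in arXiv:2612.44638.

*Test sets.* Certifying optimality by indecomposable moves is Graver's (1975) idea. Murota, Saito and Weismantel (2004) use it for sums of convex functions of linear forms, and our primitive moves are a Graver basis in this sense. For two-stage programs, Hemmecke and Schultz (2003), Klein (2022) and Brand et al. (2021) obtain bounds that do not depend on the number of scenarios but do depend on the size of a second-stage block. Ours are also independent of the number of regions and lanes. Corollary 3 recovers the familiar neighborhoods for multimodular functions (Hajek 1985) and laminar convex functions (Murota 2003).

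*Techniques.* Inequality (2) is in the tradition of substitutes and complements in networks (Gale and Politof 1981), and its proof uses conformal decomposition (Rockafellar 1969). The upper bound on the length of a move follows the rounding argument of Cook, Gerards, Schrijver and Tardos (1986). The lower bounds use the matrices of Alon and Vu (1997), together with geometric progressions forced by equations, a standard device for block-structured programs (see Hunkenschröder et al. 2024). Proposition 7 adapts the edge-direction method of Onn and Rothblum (2004).

## 2 The Capacity Model and Its Regret

### 2.1 The recourse model

There are posts $I=\{1,\dots,m\}$, regions $J=\{1,\dots,n\}$ and lanes $E\subseteq I\times J$, with every post on at least one lane. The network is *complete* if $E=I\times J$. A state $\xi$, in an arbitrary measurable space, measurably determines demands $d_j\ge0$, lane costs $\ell_{ij}\ge0$ and consumptions $a_{ij}>0$. Distinct states may carry the same coefficients. Unserved demand costs $p_j>0$ per unit. For capacities $y\ge0$, put

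$$Q(y;\xi)=\min_{q\ge0}\Big\{\sum_{(i,j)\in E}\ell_{ij}q_{ij}+\sum_jp_j\Big(d_j-\sum_iq_{ij}\Big):\ \sum_iq_{ij}\le d_j,\ \ \sum_ja_{ij}q_{ij}\le y_i\Big\}.$$

Total cost is $C(y,\xi)=F(y)+Q(y;\xi)$.

Consumption has *resolution* $A$ if, for each state and region $j$, the numbers $a_{ij}$ on the lanes into $j$ are proportional to integers in $\{1,\dots,A\}$. The integers and the real proportionality factor may vary with the state and region. Resolution one means that a job uses the same capacity whichever post serves it. If consumption is travel plus service time, recorded in whole time units, the longest job duration is a valid $A$. Demands and costs need not be integers.

### 2.2 Pools and designs

Take a subtree $T$ of the bipartite graph $(I\cup J,E)$ with at least one lane, and labels $\alpha_{ij}\in\{1,\dots,A\}$ on its lanes. The equations

$$\alpha_{ij}w_i=\alpha_{i'j}w_{i'}\quad\text{for }(i,j),(i',j)\in T,\qquad w_i=0\quad\text{for posts outside }T$$

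define a line in $\mathbb R^m$. Its nonnegative generator with coprime integer entries is a *pooling vector*. The quantity $w^\top y$ is the joint capacity of the posts in $T$ when they can pass work to one another through shared regions.

Let $\mathcal W=\mathcal W(E,A)$ be the finite set of pooling vectors. It contains the unit vectors $e_i$, and it contains the all-ones vector if the network is connected. For $A=1$ its elements are indicators of sets of posts.

An *$(E,A)$-instance* has network $E$, resolution $A$, and

$$\mathcal Y=\{y\in\mathbb Z^m_+:\ b^-_w\le w^\top y\le b^+_w\ \ \forall w\in\mathcal W\},\qquad F(y)=\sum_{w\in\mathcal W}F_w(w^\top y), \tag{3}$$

where each $F_w:\mathbb R\to\mathbb R$ is convex and the bounds may be infinite. This covers linear or separable convex capacity costs, limits at individual posts and, on a connected network, a fixed or capped total fleet. Opening charges are treated in Section 4.

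### 2.3 Regret and the zero-regret radius

Let $(\mathcal U_\rho)_{\rho\ge0}$ be any increasing family of nonempty sets of laws with finite expected demands. Define

$$\Psi(y,z;\rho)=\sup_{P\in\mathcal U_\rho}\mathbb E_P\Delta_{y,z},\qquad \Omega(y;\rho)=\sup_{z\in\mathcal Y}\Psi(y,z;\rho).$$

Thus $\Omega$ is the worst-case regret of $y$. The zero-regret radius and the crossing radii are

$$\rho^\sharp=\inf\{\rho:\Omega(y;\rho)>0\},\qquad\rho^\sharp_z=\inf\{\rho:\Psi(y,z;\rho)>0\}.$$

An infimum or minimum over the empty set is $+\infty$. A *move* is a vector in $\mathbb Z^m$. For a set $Z$ of moves, $\Omega_Z(y;\rho)$ is the supremum of $\Psi(y,y+u;\rho)$ over $u\in Z\cup\{0\}$ with $y+u\in\mathcal Y$. Always $0\le\Omega_Z\le\Omega$.

In the *finite-support setting* there are $S$ states, and $N$ observed states with weights $\nu_k$ summing to one. A ground metric gives the distance $\delta_{ks}$ from observation $k$ to state $s$. The ball $\mathcal U_\rho$ consists of the laws $P_s=\sum_k\theta_{ks}$ with

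$$\theta\ge0,\qquad\sum_s\theta_{ks}=\nu_k,\qquad\sum_{k,s}\delta_{ks}\theta_{ks}\le\rho .$$

For an SAA design $y$, Sanabria (2026) shows that $\rho^\sharp_z=+\infty$ if $\max_s\Delta_{y,z}(\xi^s)\le0$, and otherwise

$$\rho^\sharp_z=\min\Big\{\sum_{k,s}\delta_{ks}\theta_{ks}:\ \theta\ge0,\ \sum_s\theta_{ks}=\nu_k,\ \sum_{k,s}\theta_{ks}\Delta_{y,z}(\xi^s)\ge0\Big\}. \tag{4}$$

## 3 The Comparators That Determine the Radius

### 3.1 Aligned moves

Call $u$ and $v$ *aligned* if $(w^\top u)(w^\top v)\ge0$ for every $w\in\mathcal W$.

**Lemma 1 (Aligned savings are subadditive).** *In an $(E,A)$-instance, let $u,v$ be aligned moves with $y,\ y+u+v\in\mathcal Y$. Then $y+u,\ y+v\in\mathcal Y$, and (2) holds in every state.*

A nonzero move is *primitive* if it is not the sum of two nonzero aligned moves. Write $\mathcal G=\mathcal G(E,A)$ for the set of primitive moves. Its definition involves no demands, costs, capacity bounds or laws.

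### 3.2 The minimal comparator set

Put $H=m^{(m+1)/2}A^{(m-1)^2}$.

**Theorem 2 (Minimal form of the threshold).** *Fix $E$ and $A$.*

*(i) **Sufficiency.** For every $(E,A)$-instance, every design $y$ and every family $(\mathcal U_\rho)$, we have $\Omega(y;\rho)=0$ if and only if $\Omega_{\mathcal G}(y;\rho)=0$. Consequently*

$$\rho^\sharp=\min\{\rho^\sharp_{y+g}:\ g\in\mathcal G,\ y+g\in\mathcal Y\}. \tag{5}$$

*(ii) **Necessity.** For every $g\in\mathcal G$ and $M>1$ there is a finite-support $(E,A)$-instance with a box of designs, linear $F$ and a unique SAA design $y$, such that $0<\rho^\sharp<\infty$ and $\rho^\sharp_z\ge M\rho^\sharp$ for all $z\ne y+g$. Hence a set of moves can replace $\mathcal G$ in (5) for all $(E,A)$-instances if and only if it contains $\mathcal G$.*

*(iii) **Size.** Every $g\in\mathcal G$ satisfies $\|g\|_\infty\le H$. For complete networks with $n\ge m$, as $m\to\infty$ and uniformly in $A$,*

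$$\max_{g\in\mathcal G}\|g\|_\infty\ge\max\big\{m^{(1/2-o(1))m},\,A^{\lfloor m^2/4\rfloor}\big\},\qquad\log|\mathcal G|=\Theta(m^2\log m+m^3\log A).$$

The number of comparators in (5) stays bounded as fleets, regions and states multiply. Part (i) also applies to Wasserstein balls on continuous supports and to one-sided ambiguity sets, although a crossing radius need not then be given by (4). Any lower bound on the individual crossing radii, such as the margin-to-slope bounds of Sanabria (2026), needs to be evaluated only on $\mathcal G$.

Parts (ii) and (iii) describe the risk of a shorter list. Omitting one primitive move can inflate the reported radius by any factor. Even for $A=1$, the longest indispensable move on a complete network changes a capacity by $m^{(1/2+o(1))m}$ units.

### 3.3 Corridors and nested districts

Geography can make the list much shorter. In a *corridor*, $A=1$, each region has lanes to one post or to two consecutive posts, and each two consecutive posts share a region.

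In a *nested-district* instance, the network is complete, $a_{ij}\equiv1$, and there is a family $\mathcal L$ of subsets of $I\cup J$, any two of which are nested or disjoint. The saving from serving a job has the form

$$p_j-\ell_{ij}=\sum_{D\in\mathcal L:\ i,j\in D}c_D(\xi),\qquad c_D(\xi)\ge0.$$

Service is thus cheaper when the post and the region share a smaller district. The bounds and costs in (3) involve only single posts, district totals and the total fleet.

**Corollary 3 (Short lists).**

*(i) On a corridor, $\mathcal G$ consists of the $2^{m+1}-2$ nonzero vectors in $\{0,\pm1\}^m$ whose nonzero entries alternate in sign.*

*(ii) For nested districts, Theorem 2(i) and Theorem 4(i) below hold with $\mathcal G$ replaced by the $m(m+1)$ moves $\pm e_i$ and $e_i-e_{i'}$, $i\ne i'$.*

With eight posts, the exact finite-support radius takes at most 510 crossing programs on a corridor and at most 72 for nested districts, whatever the fleet size.

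### 3.4 Regret above the threshold

Beyond $\rho^\sharp$ the best comparator may be far from $y$. Long moves can be approximated by scaling short ones along a geometric grid.

**Theorem 4 (Pools with a ratio guarantee).** *Consider $(E,A)$-instances in which any two designs are within $V\ge1$ of each other in the maximum norm. The following hold for every design, ambiguity family and radius.*

*(i) The pool $Z=\{2^tg:\ g\in\mathcal G,\ t\in\mathbb Z_+,\ 2^t\le V\}$ satisfies $\Omega_Z\le\Omega\le4m\,\Omega_Z$.*

*(ii) For each integer $\tau\ge2$ there is an explicit pool $Z_\tau$, depending only on $(m,A,V,\tau)$, with*

$$|Z_\tau|\le(2H+1)^{m(m+1)}(2+2\tau\ln V)^m,\qquad(1-1/\tau)\,\Omega\le\Omega_{Z_\tau}\le\Omega .$$

These bounds vanish exactly when regret does. By comparison, the ex-post upper bound of Sanabria (2026) is already positive at $\rho=0$ unless the SAA design is optimal in every observed state. On finite support the worst-case premium is one linear program, so Theorem 4 also gives the regret-to-premium ratio, when defined, within the same factors.

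## 4 What the Radius Costs to Compute

In this section the input is a rational finite-support instance of bit length $L$, together with an SAA design $y$. State coefficients and ground distances are given as tables, and design constraints are listed explicitly. Unless stated otherwise, $F$ is linear.

**Theorem 5 (Optimal dependence on the number of posts).**

*(i) For $(E,A)$-instances, $\rho^\sharp$ can be computed exactly in time $2^{O(m^2\log m+m^3\log A)}L^{O(1)}$.*

*(ii) Fix $A\ge1$ and $M>1$. Under ETH, no algorithm distinguishes $\rho^\sharp\le1$ from $\rho^\sharp\ge M$ on instances of resolution $A$ in time $2^{o(m^2\log m+m^3\log A)}L^{O(1)}$. This holds even for complete networks, box design sets, equal weights and a unique SAA design.*

The degree of the polynomial in (i) is an absolute constant. Enumeration in (1) can take time exponential in $L$ even with two posts. The lower bound applies to every algorithm, including those based on mixed-integer formulations.

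**Proposition 6 (Limits of the fixed-parameter result).** *Fix $M>1$. Under ETH, none of the following can be done in time $f(m)L^{o(m)}$ for any computable $f$:*

*(a) computing $\Omega(y;\rho)$ exactly for $(E,1)$-instances;*

*(b) distinguishing $\rho^\sharp\le1$ from $\rho^\sharp\ge M$ when $A=1$ and one post also carries an opening charge;*

*(c) making the same distinction without opening charges when $A$ is unrestricted.*

By (a), locating the first radius with positive regret is easier than evaluating regret exactly. This is why Theorem 4 settles for approximation. In all three cases a polynomial algorithm still exists if its degree may grow with $m$.

**Proposition 7 (A fixed number of posts).** *Fix $m$. Allow arbitrary positive rational consumptions. Let a design consist of binary opening decisions and bounded nonnegative integer capacities, with linear constraints and a linear first-stage cost. On finite support, $\Omega(y;\rho)$, $\rho^\sharp$ and a design minimizing $\Omega(\cdot;\rho)$ can be computed in time polynomial in $L$.*

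## 5 A Three-Post Example

Three posts lie along a corridor. Posts 1 and 2 can serve a western region, and posts 2 and 3 an eastern one. Lanes are free, each job uses one unit of capacity, and an unserved job costs 10. Unit capacity costs are $(3,5,3)$, and each post can hold up to 2,000 units, so there are about $8\times10^9$ designs.

Demand is $(1000,0)$, $(0,1000)$ or $(1000,1000)$, with nominal probabilities $0.475$, $0.475$ and $0.05$. Distinct states are at distance one. At $y=(0,1000,0)$, seven of the fourteen primitive moves are feasible.

| Move $g$ | $\Delta_{y,y+g}$ in the three states | Nominal margin | $\rho^\sharp_{y+g}$ |
|---|---|---|---|
| $(1,0,0)$ or $(0,0,1)$ | $(-3,-3,7)$ | 2.5 | 0.25 |
| $(0,1,0)$ | $(-5,-5,5)$ | 4.5 | 0.45 |
| $(0,-1,0)$ | $(-5,-5,-5)$ | 5 | $\infty$ |
| $(1,-1,0)$ | $(2,-8,2)$ | 2.75 | 0.275 |
| $(0,-1,1)$ | $(-8,2,2)$ | 2.75 | 0.275 |
| $(1,-1,1)$ | $(-1,-1,9)$ | 0.5 | 0.05 |

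All margins are positive, so Theorem 2 shows that $y$ is an SAA design and that $\rho^\sharp=0.05$. The decisive move replaces one shared unit by two dedicated ones.

A manager who checked only additions, removals and single transfers would report a radius of $0.25$. Yet at radius $0.2$ the third state can have probability $0.25$. Under such a law $y$ costs 7,500, while the design $(1000,0,1000)$ costs 6,000.

## 6 Concluding Remarks

Three points follow for the use of the threshold.

1. **Choose comparators from the network.** Under the assumptions of Section 2, the list can be prepared once and reused when the data or the ambiguity set change.
2. **Use the geography.** The worst-case list is far too long to enumerate unless there are very few posts, and Theorem 5 shows that, under ETH, the difficulty is intrinsic. Corridors and nested districts give lists of usable size.
3. **Distinguish sizing from siting.** Formula (1) allows opening charges, whereas (5) assumes convex costs. With a single charge, Proposition 6 excludes a comparable algorithm under ETH, and Proposition 7 gives the guarantee that remains.

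## Appendix A: Proofs

Besides standard linear programming, we use four published results.

- **(F1)** The largest absolute entry $\chi(\kappa)$ of the inverse of an invertible $\kappa\times\kappa$ matrix with entries in $\{0,1\}$, maximized over such matrices, is $\kappa^{(1/2+o(1))\kappa}$ (Alon and Vu 1997).
- **(F2)** Suppose a finite set of integer vectors in a pointed rational cone in $\mathbb R^m$ generates all integer points of the cone by nonnegative integer combinations. Then each such point is a nonnegative integer combination of at most $2m-1$ of them (Cook, Fonlupt and Schrijver 1986).
- **(F3)** ETH asserts that, for some $c>0$, 3-SAT with $t$ variables cannot be solved in time $O(2^{ct})$. It implies that, on $t$-vertex graphs, 3-coloring has no $2^{o(t)}$ algorithm (Impagliazzo, Paturi and Zane 2001) and $\kappa$-clique has no $f(\kappa)t^{o(\kappa)}$ algorithm for computable $f$ (Chen et al. 2006).
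- **(F4)** Mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time (Lenstra 1983). In fixed dimension, the faces of a hyperplane arrangement can be listed in polynomial time (Edelsbrunner, O'Rourke and Seidel 1986).

Throughout, $\Lambda(m)=m\log m+m^2\log A$.

### A.1 Proof of Lemma 1

For each $w\in\mathcal W$, the numbers $w^\top(y+u)$ and $w^\top(y+v)$ lie between $w^\top y$ and $w^\top(y+u+v)$, and the two pairs have the same sum. Since $\mathcal W$ contains the unit vectors, this gives $y+u,\ y+v\in\mathcal Y$. Convexity of the $F_w$ gives $F(y+u)+F(y+v)\le F(y)+F(y+u+v)$. It remains to prove the same inequality for $Q$ in a fixed state.

By duality,

$$Q(y)=\max\{\pi^\top d-\mu^\top y:\ \pi_j\le p_j,\ \ \mu_i\ge0,\ \ \pi_j-a_{ij}\mu_i\le\ell_{ij}\ \ \forall(i,j)\in E\}. \tag{6}$$

Let $\lambda^1=(\pi^1,\mu^1)$ be optimal at $y+u$, and let $\lambda^2$ be optimal at $y+v$. Consider the cone of vectors on which each linear form $\pi_j$, $\mu_i$, $\pi_j-a_{ij}\mu_i$ either vanishes or has the sign it has at $\lambda^2-\lambda^1$. This cone is pointed, so

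$$\lambda^2-\lambda^1=\sum_r(\pi^{(r)},\mu^{(r)})$$

with each term on an extreme ray. Adding any subset of the terms to $\lambda^1$ preserves dual feasibility, because each form stays between its values at $\lambda^1$ and $\lambda^2$.

Each $\mu^{(r)}$ is a multiple, possibly zero, of a pooling vector. Indeed, the term spans the solution space of a subsystem of the equations $\pi_j=0$, $\mu_i=0$, $\pi_j=a_{ij}\mu_i$. The subsystem separates over the components of the graph on $I\cup J$ formed by its lanes. Its solution space is a line, so the term is supported on one component. If that component is a single vertex, $\mu^{(r)}$ is zero or a multiple of a unit vector. Otherwise the equations on a spanning tree of the component imply those defining a pooling vector, because consumption has resolution $A$.

Alignment now gives $(\mu^{(r)\top}u)(\mu^{(r)\top}v)\ge0$. Let $\mathcal R=\{r:\mu^{(r)\top}(u+v)<0\}$. Then $\mu^{(r)\top}u\le0$ for $r\in\mathcal R$, and $\mu^{(r)\top}v\ge0$ for $r\notin\mathcal R$.

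Obtain $\lambda^3$ from $\lambda^1$ by adding the terms in $\mathcal R$, and $\lambda^4$ by adding the other terms. Then $\lambda^3+\lambda^4=\lambda^1+\lambda^2$. Using $\lambda^3$ at $y+u+v$ and $\lambda^4$ at $y$ in (6),

$$\begin{aligned}Q(y+u+v)+Q(y)-Q(y+u)-Q(y+v)&\ge(\mu^1)^\top u+(\mu^2)^\top v-(\mu^3)^\top(u+v)\\&=\sum_{r\notin\mathcal R}\mu^{(r)\top}v-\sum_{r\in\mathcal R}\mu^{(r)\top}u\ \ge0.\qquad\blacksquare\end{aligned}$$

### A.2 Three auxiliary lemmas

For a move $u$, let $\mathcal K(u)$ be the cone of $x\in\mathbb R^m$ such that, for each $w\in\mathcal W$, $w^\top x$ is zero or has the sign of $w^\top u$. This cone is pointed and rational, and any two of its vectors are aligned.

**Lemma 8 (Short generators).** *Every move can be written as $u=c_0+\sum_{r=1}^mk_rc_r$, with integers $0\le k_r\le\|u\|_\infty$ and integer vectors $c_0,\dots,c_m\in\mathcal K(u)$ of maximum norm at most $H$.*

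*Proof.* Root the tree of a pooling vector at a post. Each other post's entry is the preceding post's entry times a ratio of two labels. Multiplying by all the denominators makes each nonzero entry a product of at most $m-1$ labels. Hence pooling vectors have entries at most $A^{m-1}$.

An extreme ray of $\mathcal K(u)$ is orthogonal to $m-1$ independent pooling vectors. By Cramer's rule and Hadamard's inequality, it has an integer generator of maximum norm at most $m^{(m-1)/2}A^{(m-1)^2}=H/m$. Carathéodory's theorem gives $u=\sum_{r=1}^mt_rc_r$ with such generators and $t_r\ge0$, padded by zero terms if necessary. Take $k_r=\lfloor t_r\rfloor$ and $c_0=\sum_r(t_r-k_r)c_r$. The vector $c_0$ is integer and has norm at most $H$. All terms lie in one orthant, so $k_r\le\|u\|_\infty$. ∎

**Lemma 9 (Rulers).** *For $\kappa\ge2$, a complete network with $\kappa$ posts and at least $\kappa$ regions has $\kappa-1$ independent pooling vectors with the following property. Their common orthogonal line has a coprime integer generator $r$ with*

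$$r_1=\|r\|_\infty=:R\ge\max\{\chi(\kappa),A^{\lfloor\kappa^2/4\rfloor}\}.$$

*For large $\kappa$, $\log R=\Theta(\Lambda(\kappa))$. For fixed $A$, the vectors can be found in time $2^{O(\kappa^2)}$.*

We call $r$ a *ruler*, and the $\kappa-1$ orthogonality conditions its *equations*.

*Proof.* We give two constructions and keep the better one, relabeling posts and changing sign to make $r_1=\|r\|_\infty$.

Every nonzero $0/1$ vector is the pooling vector of a star. By exhaustive search, find a $0/1$ matrix $X$ such that some column $j$ of $X^{-1}$ has an entry of absolute value $\chi(\kappa)$. Take the rows of $X$ other than row $j$. Their generator satisfies $Xr=te_j$ for a nonzero integer $t$, so $\|r\|_\infty\ge\chi(\kappa)$.

For the second construction put $t=\lceil\kappa/2\rceil$. Use main posts $0,\dots,\lfloor\kappa/2\rfloor$ and $t-1$ helper posts. Take the unit vectors of the helpers. For each $i<\lfloor\kappa/2\rfloor$, also take a path from main post $i$ through all helpers to main post $i+1$, with a new region between each two consecutive posts. Label the two lanes at each region $1$ and $A$, in that order. The pooling vector has entry $A^t$ at main post $i$ and entry $1$ at main post $i+1$. The resulting $\kappa-1$ equations define the line generated by the vector with entry $(-A^t)^i$ at main post $i$ and zero at the helpers. Its norm is $A^{\lfloor\kappa^2/4\rfloor}$.

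The estimate of $\log R$ follows from (F1) and the determinant bound in Lemma 8. ∎

**Lemma 10 (States that monitor one pool).** *Let $p_j=1$ for all $j$. Let $w\in\mathcal W(E,A)$, $\beta\in\mathbb Z$, $B\ge1$, and $y^0=(K,\dots,K)$ with $K\ge2n(B\|w\|_1+|\beta|)$. Some state of resolution $A$ satisfies*

$$Q(y^0+u;\xi)=(\beta-w^\top u)^+\qquad\text{whenever }\|u\|_\infty\le B. \tag{7}$$

*If the network is complete and $w\in\{0,1\}^m$, then (7) can be realized with $a\equiv1$ for any $y^0\ge0$ with $w^\top y^0+\beta\ge0$, and for all $u\ge-y^0$. Up to $n$ such functions with disjoint supports can be summed in one state.*

*Proof.* Let $T$ and $\alpha$ define $w$. On the lanes of $T$ put $\ell_{ij}=0$ and $a_{ij}=1/w_i$. Within each region these consumptions are proportional to the labels. Give all other lanes cost $1$, so that using them saves nothing, and give them any consumptions consistent with resolution $A$. Then $Q$ is total demand minus the maximum flow on $T$ with supplies $w_iy_i$.

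On the lanes of $T$ put $q^0_{ij}=w_iK/\deg_T(i)\ge K/n$. Let $d_j=\sum_iq^0_{ij}$ for regions in $T$, adding $\beta$ at one region $j_0$ of $T$. Other demands are zero. Demand exceeds supply by $t=\beta-w^\top u$, so $Q\ge t^+$.

To attain this value, leave $t$ units unserved at $j_0$ if $t\ge0$, and leave $-t$ units of supply unused at one post otherwise. The resulting balanced supplies and demands differ from those of $q^0$ by at most $2(B\|w\|_1+|\beta|)$ in total. The unique solution of the balance equations on the tree differs from $q^0$ by at most that amount on each lane. It is therefore nonnegative.

For the last two statements, connect the support of $w$ by free lanes to one region with demand $w^\top y^0+\beta$, and use a separate region for each summand. ∎

A *fence* is a pair $(w,[\beta^-,\beta^+])$ with $w\in\mathcal W$ and integers $\beta^-\le0\le\beta^+$. It contributes the two states (7) with $\beta=\beta^-$ and $\beta=\beta^+$, and the linear cost $w^\top y$. When $y^0$ is replaced by $y^0+u$, the sum of these three costs rises by

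$$(\beta^--w^\top u)^++(\beta^+-w^\top u)^++w^\top u-\beta^+=\operatorname{dist}\big(w^\top u,[\beta^-,\beta^+]\big).$$

For a list of fences, let $\varphi(u)$ be the sum of these distances. It is a nonnegative integer for every move. We always take $K$ to be an integer large enough for all the states used.

### A.3 Proof of Theorem 2

*(iii)* If $u$ is primitive, the representation in Lemma 8 has exactly one nonzero summand, counted with multiplicity. Thus $\|u\|_\infty\le H$ and $\log|\mathcal G|\le m\log(2H+1)=O(m\Lambda(m))$.

A ruler $r$ is primitive. If $r=u'+u''$ with aligned moves, then $u'$ satisfies the ruler's equations, so $u'=tr$ with $t\in\mathbb Z$. Alignment gives $t(1-t)\ge0$, so $t\in\{0,1\}$. Lemma 9 with $\kappa=m$, together with (F1), gives the lower bound on length.

For the count take $\kappa=\lfloor m/3\rfloor$. Place a ruler on $\kappa$ posts, and choose $\kappa$ further pairs of posts $i^+,i^-$. For $x\in\{0,\dots,R\}^\kappa$, define the move $u(x)$ by

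$$u(x)=r\ \text{on the ruler posts},\qquad u(x)_{i^+}=-x_i,\qquad u(x)_{i^-}=x_i-R, \tag{8}$$

and zero elsewhere. Suppose $u(x)=u'+u''$ with aligned moves. As above, one summand, say $u''$, vanishes on the ruler posts. The pooling vector $e_1+e_{i^+}+e_{i^-}$ is orthogonal to $u(x)$ and hence to $u''$. So $u''_{i^+}+u''_{i^-}=0$, and both entries are nonpositive by alignment. Alignment also makes $u''$ vanish on the unused posts. Hence $u''=0$ and $u(x)$ is primitive. This gives $|\mathcal G|\ge(R+1)^\kappa$, whose logarithm has order $m\Lambda(m)$.

*(i)* Suppose $\Omega(y;\rho)>0$. Then $\mathbb E_P\Delta_{y,y+u}>0$ for some $P\in\mathcal U_\rho$ and some move $u$ with $y+u\in\mathcal Y$. For this $P$, choose such a $u$ of least $\ell_1$ norm. If $u$ were the sum of two nonzero aligned moves, both would have smaller $\ell_1$ norm. By Lemma 1 both would be feasible and one would have positive expected saving. Hence $u\in\mathcal G$ and $\Omega_{\mathcal G}(y;\rho)>0$. The converse follows from $\Omega_{\mathcal G}\le\Omega$.

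The set of radii with positive regret is therefore the finite union, over feasible $g\in\mathcal G$, of the sets $\{\rho:\Psi(y,y+g;\rho)>0\}$. Taking infima gives (5).

*(ii)* Let $B=\|g\|_\infty$ and $\mathcal Y=\{y^0+u:\ u\in\mathbb Z^m,\ \|u\|_\infty\le B\}$. For each $w\in\mathcal W$, use the fence whose interval has endpoints $0$ and $w^\top g$. Then $\varphi(u)=0$ exactly when $u$ and $g-u$ are aligned, that is, when $u\in\{0,g\}$.

Observe each of the $N=2|\mathcal W|$ fence states with weight $1/N$, and put distinct states at distance one. For $0<\eta\le1/(2NmB^2)$, let

$$F(y)=\frac1N\sum_{w\in\mathcal W}w^\top y+\eta\,g^\top y .$$

The nominal cost of $y^0+u$ exceeds that of $y^0$ by $\varphi(u)/N+\eta g^\top u$. This equals $\eta\|g\|_2^2$ for $u=g$, and is at least $1/(2N)$ for $u\notin\{0,g\}$. Thus $y^0$ is the unique SAA design.

Let $M_0\ge1$ bound $|Q(y^0;\xi)-Q(z;\xi)|$ over all states and designs. It does not depend on $\eta$. Within radius $\rho$, an expected cost difference changes by at most $2M_0\rho$. Hence $\rho^\sharp>0$, and $\rho^\sharp_z\ge1/(4NM_0)$ for all $z\ne y^0+g$.

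Choose $w$ with $w^\top g\ne0$. By (7), the values of $\Delta_{y^0,y^0+g}$ in the two states of its fence differ by $|w^\top g|\ge1$. Moving mass $2\eta\|g\|_2^2\le1/N$ from the state with the smaller value to the other makes $y^0+g$ strictly better than $y^0$. So $\rho^\sharp\le2\eta\|g\|_2^2$, and a sufficiently small $\eta$ proves the claim. ∎

### A.4 Proof of Theorem 4

Fix $P\in\mathcal U_\rho$ and write $h(u)=\mathbb E_P\Delta_{y,y+u}$. The function $h$ is concave where $y+u\ge0$, and $h(0)=0$. Let $u$ maximize $h$ over the finitely many feasible moves. We may assume $h(u)>0$. It suffices to find a feasible move in the pool, or the zero move, that achieves the stated fraction of $h(u)$, and then to take the supremum over $P$.

*(i)* Aligned summands of a vector in $\mathcal K(u)$ lie in $\mathcal K(u)$. Repeated splitting therefore shows that $\mathcal G\cap\mathcal K(u)$ generates the integer points of this cone. By (F2), $u=\sum_rk_rg_r$ with at most $2m-1$ such generators and positive integers $k_r\le V$.

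Lemma 1 shows that each move $k_rg_r$ is feasible and that $h(u)\le\sum_rh(k_rg_r)$. Hence some term $kg$ has $h(kg)\ge h(u)/(2m-1)$. Choose $t$ with $k/2<2^t\le k$. The move $2^tg$ is feasible, and concavity gives $h(2^tg)\ge h(kg)/2\ge h(u)/(4m)$.

*(ii)* Let $\Gamma$ consist of $0$ and the numbers $\lceil(1+1/\tau)^t\rceil$ with $t\in\mathbb Z_+$ and $(1+1/\tau)^t\le V$. Then $|\Gamma|\le2+2\tau\ln V$. Each integer $0\le k\le V$ has some $k'\in\Gamma$ with $(1-1/\tau)k\le k'\le k$. Define

$$Z_\tau=\Big\{c_0+\sum_{r=1}^mk'_rc_r:\ c_0,\dots,c_m\in\mathbb Z^m\cap[-H,H]^m,\ \ k'_r\in\Gamma\Big\},$$

which has the stated size.

Represent $u$ as in Lemma 8, round each $k_r$ down to $k'_r\in\Gamma$ in this way, and put $v=\sum_r(k_r-k'_r)c_r$. Then $u-v\in Z_\tau$. For $j=0,\dots,\tau$, both $u-jv$ and $jv$ lie in $\mathcal K(u)$, so both are feasible by Lemma 1. That lemma and the maximality of $u$ give

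$$h(u)\le h(u-\tau v)+h(\tau v)\le h(u-\tau v)+h(u).$$

Thus $h(u-\tau v)\ge0$. By concavity,

$$h(u-v)\ge(1-1/\tau)h(u)+h(u-\tau v)/\tau\ge(1-1/\tau)h(u).\qquad\blacksquare$$

### A.5 Proof of Corollary 3

*(i)* The pooling vectors are the indicators of intervals of posts. Represent a move by its partial sums $U_0,\dots,U_m$, up to an additive constant. Two moves are aligned exactly when their sequences satisfy $(U_b-U_a)(U'_b-U'_a)\ge0$ for all $a,b$.

For $u\ne0$, let $U'$ be the indicator of the indices at which $U$ is largest. Both $U'$ and $U-U'$ are nondecreasing functions of $U$, so they represent aligned moves. If $u$ is primitive, $U-U'$ must be constant. Then $U$ takes two adjacent values, which means that the nonzero entries of $u$ are alternately $+1$ and $-1$.

Conversely, suppose $U$ takes two adjacent values. Aligned summands are constant on its two level sets, and their jumps are nonnegative integers adding to one. One summand is therefore zero. There are two alternating vectors for each nonempty support, which gives the count.

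*(ii)* Write $d(D)$ and $y(D)$ for the demand and capacity in a district. The saving from a flow is $\sum_Dc_Dq(D)$, where $q(D)\le\min\{d(D),y(D)\}$ is the flow on lanes inside $D$. All these bounds are attained together: process the districts in order of size, and in each one match unused capacity to unserved demand until one runs out. Hence

$$Q(y;\xi)=\sum_jp_jd_j-\sum_{D\in\mathcal L}c_D(\xi)\min\{d(D),y(D)\}.$$

Let $\mathcal W'$ consist of the indicators of the nonempty sets $D\cap I$, of the single posts, and of $I$. Total cost is a sum of convex functions of $w^\top y$ with $w\in\mathcal W'$. The first paragraph of A.1 therefore proves Lemma 1 with $\mathcal W'$ in place of $\mathcal W$. The proofs of Theorems 2(i) and 4(i) then apply to the primitive moves of $\mathcal W'$.

Arrange these sets in their inclusion tree and add a node above the root. For a move $u$, put the signed flow $\sum_{i\in D}u_i$ on the edge above each set $D$. Flow is conserved except at the leaves and the added node. If $u\ne0$, following the direction of flow gives a path between two of these exceptional nodes. One unit on this path is a move $v$ of the form $\pm e_i$ or $e_i-e_{i'}$, and $v$ is aligned with $u-v$. Every primitive move therefore has one of these forms. ∎

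### A.6 Proofs of Theorem 5 and Proposition 6

*Theorem 5(i).* Enumerate the moves with $\|u\|_\infty\le H$. For each feasible one, solve the $S$ recourse programs and compute its crossing radius from (4). By Theorem 2, the smallest value is $\rho^\sharp$. There are at most $(2H+1)^m$ moves.

All the lower bounds use one reduction.

**The construction.** Consider a constraint problem with $\kappa\ge2$ variables $x_i\in\{0,\dots,R\}$. For each $i<i'$ we are given a list $\mathcal A_{ii'}$ of allowed values of $(x_i,x_{i'})$. Suppose we have a ruler $r$ with $r_1=\|r\|_\infty=R$.

Use a complete network with the ruler posts, $\kappa$ pairs $i^+,i^-$, and $n=m$ regions. The designs are $y^0+u$ with $\|u\|_\infty\le R$. Install the following fences:

- $(w,[0,0])$ for each equation $w^\top u=0$ of the ruler, and $(e_1,[0,R])$;
- $(e_1+e_{i^+}+e_{i^-},[0,0])$ and $(e_{i^\pm},[-R,0])$ for each $i$.

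If $\varphi(u)=0$, the ruler part of $u$ is an integer multiple of $r$ with first entry in $[0,R]$. Thus the zeros of $\varphi$ are $0$ and the moves $u(x)$ of (8).

The states are grouped into clusters. Each fence state is observed and forms its own cluster. For each $i<i'$ there is one more cluster. Its one observed state has recourse cost $(-u_{i^+}-u_{i^-})^+$. For each $(a,b)\in\mathcal A_{ii'}$, it also contains an unobserved state with recourse cost

$$(-a-u_{i^+})^++(a-R-u_{i^-})^++(-b-u_{i'^+})^++(b-R-u_{i'^-})^+ .$$

Lemma 10 supplies these states. All their costs vanish at $u=0$. At $u(x)$, the observed state costs $R$ and the state $(a,b)$ costs $|x_i-a|+|x_{i'}-b|$.

Let $N$ be the number of clusters, and give each observed state weight $1/N$. Put

$$\eta=\frac1{2NR},\qquad F(y)=\frac1N\sum_{\text{fences}}w^\top y-\eta y_1 .$$

All coefficients of $F$ are nonnegative. We may assume that $M$ is an integer. Let $M_0\ge1$ bound total demand in every state, and hence all differences of recourse costs. Distinct states are at distance one within a cluster and at distance $\bar\delta=8MM_0/\eta$ across clusters. This is a metric.

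**Analysis.** Call a law *balanced* if it gives each cluster mass $1/N$. Under a balanced law,

$$\mathbb E_P\Delta_{y^0,y^0+u}=\eta u_1-\frac{\varphi(u)}N-\frac1N\sum_{i<i'}\bar Q_{ii'}(u), \tag{9}$$

where $\bar Q_{ii'}(u)\ge0$ is the conditional mean recourse cost in the cluster of $(i,i')$. Always $\eta u_1\le1/(2N)$.

The empirical law is balanced. Under it, (9) is negative if $\varphi(u)\ge1$. If $\varphi(u)=0$ and $u\ne0$, then $u_1\ge1$ and $\bar Q_{ii'}(u)=u_1$, so (9) is again negative. Hence $y^0$ is the unique SAA design.

Suppose $x$ satisfies all constraints. In each constraint cluster, move the observed mass to the state $(x_i,x_{i'})$. The transport cost is at most one, and (9) equals $\eta R>0$ at $u(x)$. Hence $\rho^\sharp\le1$.

Suppose instead that no $x$ satisfies all constraints. Then each $u(x)$ costs at least one in every state of some constraint cluster. So (9) is at most $-1/(2N)$ for every $u\ne0$ and every balanced law. A transport plan of cost at most $M$ moves mass at most $M/\bar\delta$ across clusters. Returning that mass to its origin gives a balanced law, and changes each expected cost difference by at most

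$$2M_0M/\bar\delta=\eta/4<1/(2N). \tag{10}$$

Hence $\Omega(y^0;M)=0$ and $\rho^\sharp\ge M$.

*Theorem 5(ii).* By Lemma 9 there is a constant $c>0$ such that, for all large $\kappa$, the ruler on $\kappa$ posts has $\log_3R\ge c\Lambda(\kappa)$. Given a graph on $t$ vertices, take the least large $\kappa$ with $\kappa\lfloor c\Lambda(\kappa)\rfloor\ge t$. Then $\kappa\Lambda(\kappa)=\Theta(t)$.

Split the vertices into $\kappa$ groups of size at most $\log_3R$. Encode the 3-colorings of each group by distinct numbers in $\{0,\dots,R\}$. Allow a pair of numbers exactly when it encodes a proper coloring of the union of the two groups. The constraint problem is satisfiable if and only if the graph is 3-colorable.

The resulting instance has $m=3\kappa$ posts and $O(\kappa^2R^2)$ states, and its numbers have bit length polynomial in $\kappa$. It is built, ruler included, in time $2^{O(\kappa^2+\Lambda(\kappa))}=2^{o(t)}$. Since $m\Lambda(m)=O(t)$, an algorithm running in time $2^{o(m\Lambda(m))}L^{O(1)}$ would decide 3-coloring in time $2^{o(t)}$. This contradicts (F3). ∎

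*Proposition 6.* Given a graph on the vertices $\{0,\dots,R\}$, let every list $\mathcal A_{ii'}$ consist of the ordered pairs of adjacent vertices. The constraint problem is satisfiable exactly when the graph has a $\kappa$-clique. Each instance below has $m=O(\kappa)$ and polynomial size, so (F3) gives the claimed bounds.

*(c)* Take $A=R$ and the two-post ruler $r=(R,-1)$, whose equation is $u_1+Ru_2=0$. The analysis above applies unchanged.

*(a)* Replace the ruler by the single post 1, with no equations. All fence vectors are now $0/1$, so $A=1$. The only new zeros of $\varphi$ have $1\le u_1\le R-1$. The proof that $y^0$ is the unique SAA design is unchanged. For the new zeros, (9) is at most $\eta(R-1)$. With (10), this gives

$$\Omega(y^0;1)\ge\eta R\ \text{ if there is a clique},\qquad\Omega(y^0;1)\le\Omega(y^0;M)\le\eta(R-\tfrac34)\ \text{ otherwise}.$$

So the value of $\Omega(y^0;1)$ decides the clique problem.

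*(b)* In the instance for (a), take $y^0_1=0$ and restrict to $u_1\ge0$. The last part of Lemma 10 supplies the same cost functions. Charge $\eta(R-\frac12)$ for opening post 1. The design $y^0$ remains the unique SAA design.

If there is a clique, some comparator saves $\eta/2$ at radius one. Otherwise, at radius $M$, a comparator with $u_1\ge1$ saves at most $\eta(R-\frac34)-\eta(R-\frac12)<0$. A nonzero move with $u_1=0$ has $\varphi(u)\ge1$, so its saving is negative by (9) and (10). Thus $\rho^\sharp\le1$ in the first case and $\rho^\sharp\ge M$ in the second. ∎

### A.7 Proof of Proposition 7

We construct polynomially many laws that contain a worst-case law for every pair of designs. Write $v$ for the capacity vector of a design. Eliminating $\pi$ from (6) gives

$$Q(v;\xi)=\max_{\mu\ge0}\Big[\sum_jd_j\min\big\{p_j,\ \min_{i:(i,j)\in E}(\ell_{ij}+a_{ij}\mu_i)\big\}-\mu^\top v\Big].$$

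Cut $\mathbb R^m_+$ by the $O(nm^2)$ hyperplanes on which two terms of a region's minimum agree. The objective is affine on each cell, and the cells are pointed, so the maximum is attained at a vertex. Thus, in each state, $Q$ is the maximum of polynomially many explicit affine functions of $v$.

Now cut the space of pairs $(v,v')\in\mathbb R^{2m}_+$ by the hyperplanes on which two of these affine functions agree, in $v$ or in $v'$. On each face, the coefficients of the transport objective

$$\sum_{k,s}\theta_{ks}\big[Q(v;\xi^s)-Q(v';\xi^s)\big] \tag{11}$$

are affine in $(v,v')$.

An *exchange* is a direction that moves unit mass between two entries in one row of $\theta$. Let $\mathcal D$ contain all exchanges. For each two exchanges that change the transport cost in opposite directions, let it also contain a positive combination of them that leaves the transport cost unchanged. The set $\mathcal D$ has polynomial size.

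A feasible $\theta$ maximizes (11) if and only if no direction in $\mathcal D$ is both feasible at $\theta$ and improving. To see the nontrivial implication, let $\theta'$ be a better plan. Write $\theta'-\theta$ as a positive combination of exchanges that remove mass only from entries where $\theta>\theta'$. If the budget is slack at $\theta$, all these exchanges are feasible directions. If it is tight, their total change in transport cost is nonpositive, so those that raise it can be paired with portions of those that lower it. In either case $\theta'-\theta$ is a positive combination of feasible directions in $\mathcal D$, and one of them is improving.

Subdivide each face according to the signs of the derivatives of (11) along $\mathcal D$. By the criterion just proved, the set of optimal plans is constant on each resulting face. By (F4) these faces can be listed in polynomial time. Choose a rational point in each, solve its transport program, and collect the resulting laws in a set $\mathcal P$. First-stage costs do not affect the optimal plan. Hence, for every design $y$,

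$$\Omega(y;\rho)=\max_{P\in\mathcal P}\Big[\mathbb E_PC(y,\xi)-\min_{z\in\mathcal Y}\mathbb E_PC(z,\xi)\Big].$$

Each inner minimum is a mixed-integer linear program with at most $2m$ integer variables. Once these values are known, minimizing the displayed maximum over $y$ is another such program, with one set of recourse flows per state. All are solvable in polynomial time by (F4).

Finally, $\rho^\sharp=+\infty$ exactly when $\Omega(y;\max_{k,s}\delta_{ks})=0$, since that ball contains every law on the states. Otherwise $\rho^\sharp$ is the value of one of the programs (4), so it is a rational number of polynomial bit length. Bisection on whether $\Omega(y;\rho)>0$, followed by continued-fraction rounding, recovers it exactly in polynomial time. ∎
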